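# Operator Allocation for Multi-Robot Assistance: The Indexability Condition Is an Approximability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well human operators can be efficiently allocated to robots that may fault and cannot be paused. Dahiya, Akbarzadeh, Mahajan and Smith introduced this problem and derived a local inequality, $\alpha_1\ge0$, as part of a test for Whittle indexability. We show that the coefficient $\alpha_1$ also governs approximability. Let $\nu$ be the larger of $1$ and the greatest value of $1-\alpha_1$, and let $\kappa$ bound the ratio between any two per-step costs of an unfinished robot. We construct a policy within a factor $\kappa(1+3\nu)$ of optimal for every fleet. For all $\kappa$ and all sufficiently large $\nu$, improving this by more than an absolute constant factor is NP-hard. When teleoperation causes no faults, the boundary $\alpha_1=0$ is a sharp threshold. For a fixed number of operators and bounded recovery work, the problem has an additive approximation scheme at $\nu=1$, while such a scheme is NP-hard for every fixed $\nu>1$, even for indexable robots. The Whittle index policy attains neither guarantee.

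## I. Introduction

A few human operators can support a large fleet of semi-autonomous robots, provided that their attention is well allocated. This is harder than ordinary scheduling, because a robot that is refused help does not wait. It continues on its own, and it may finish its task or enter a fault that takes much longer to resolve.

The work closest to ours is [1], which models this problem as a restless bandit. It gives sufficient conditions for indexability and reports near-optimal behaviour of the Whittle index policy in simulations with up to four robots. For the two kinds of fault studied there, the conditions reduce to one inequality per task, $\alpha_1\ge0$. Indexability, however, only ensures that the policy is defined. We ask whether the inequality says anything about how well the allocation problem itself can be solved.

Our contributions are as follows.

1) We give an efficient policy with approximation ratio $\kappa(1+3\nu)$. The ratio does not otherwise depend on the numbers of robots, operators or tasks, or on the discount factor. For the two indexable classes of [1], it improves to $3\kappa$.

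2) When $\alpha_1\ge0$ and teleoperation causes no faults, we give a policy whose normalized optimality gap vanishes as the fleet grows. This holds with a single operator, for robots that are all different, and uniformly in the discount factor.

3) We prove corresponding hardness results. The order $\kappa\nu$ is optimal for large $\nu$, and the gap cannot be made to vanish for any fixed $\nu>1$.

4) We show that the Whittle index policy can lose a factor linear in the number of robots when $\kappa=\nu=1$.

### A. Background and Related Work

Deterministic operator scheduling is treated in [2], which gives an approximation algorithm, and in [3], which proves that minimizing makespan is NP-hard. In those models a robot can wait for its operator. The same is true of jobs in preemptive stochastic scheduling, where a 2-approximation is known [4]. We know of no earlier approximation guarantee or inapproximability result for the model of [1].

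We borrow two devices from scheduling. One is to serve jobs in an order obtained from a linear program and to charge waiting to earlier work [5]. The other is to smooth congestion by random delays [6].

*Restless bandits:* The general problem, introduced in [7], is PSPACE-hard [8]. Guha, Munagala and Shi [9] obtain constant factors for several classes under the average-reward criterion, which do not include the present model. Examples on which the Whittle policy performs badly appear in [9] and [10], so our fourth contribution only shows that this also happens within the classes of [1].

Time-indexed relaxations give total gaps of order $\sqrt K$ for $K$ discounted arms [10], [11]. The constants grow with the horizon and with the number of distinct arm states, both of which may grow with $K$ here. Steering each arm by a simulated copy is an idea of Hong, Xie, Chen and Wang [12]. Our addition is a coupling that controls the work needed to bring a robot back to its copy, under any pattern of refusals.

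### B. Organization

Section II states the problem, and Section III describes the coupling. Section IV presents the main theorems. Section V specializes them to the two fault types of [1], and Section VI examines the Whittle index policy. A short discussion follows. The theorems are proved in the Appendix.

## II. Multi-Robot Assistance Problem

### A. Model of the robots

We use the model of [1]. Each of $K$ robots must complete its own sequence of tasks. For a given task, let $z$ be its normal state, $e$ its fault state, and $z'$ the normal state of the next task. After the last task, $z'$ is an absorbing goal. Every robot starts in the normal state of its first task.

In each step, a robot is autonomous (mode $a=0$) or teleoperated (mode $a=1$).

- From $z$, it moves to $z'$, $e$, $z$ with probabilities $p^a,q^a,r^a$.
- From $e$ in mode 1, it moves to $z'$, $z$, $e$ with probabilities $\hat p,\hat q,\hat r$, where $\hat r<1$.
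- From $e$ in mode 0, it does not move.

These probabilities depend on the robot and the task. Teleoperation is *safe* if $q^1=0$ for all tasks. Robot $k$ pays $C^k(x,a)\ge0$ per step in state $x$, and nothing at its goal.

### B. Model of the decision support system

In each step, at most $M$ robots are teleoperated. Given their modes, robots move independently. A policy $\pi$ has cost
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\sum_{k}C^k(X^k_t,A^k_t),$$
where $\gamma\in(0,1)$. Let $J^*$ be the optimal cost and let $H=1/(1-\gamma)$.

Policies may use memory and randomization, which does not change $J^*$. A policy is *efficient* if its preprocessing and each of its decisions take time polynomial in the input length and $H$.

### C. Problem objective

We study the ratio $J(\pi)/J^*$ and, for costs in $[0,1]$, the *normalized gap* $(J(\pi)-J^*)/(KH)$.

Fix a task. Let $W_a(x)$ be the expected discounted number of operator steps spent on this task from state $x$, when mode $a$ is used at $z$ and mode 1 at $e$. Then $W_a(z')=0$ and
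$$\big(W_0(z),W_0(e)\big)=\frac{(\gamma q^0,\;1-\gamma r^0)}{(1-\gamma r^0)(1-\gamma\hat r)-\gamma^2q^0\hat q}.$$
Substitution shows that the coefficient in [1, Theorem 1] is
$$\alpha_1=1+\gamma r^1W_0(z)+\gamma q^1W_0(e)-W_0(z).\tag{1}$$
Thus $\alpha_1$ is a marginal workload in the sense of Niño-Mora [13]. The quantity $1-\alpha_1$ is the later repair work saved by one step of preventive teleoperation.

**Definition 1.** The *neglect factor* $\nu$ is the maximum of $1$ and the values $1-\alpha_1$ over all tasks.

**Definition 2.** The *cost spread* $\kappa$ is the least number such that, for each robot $k$, all costs outside the goal lie in an interval $[c^k,\kappa c^k]$ with $c^k>0$. The weights $c^k$ are unrestricted.

**Definition 3.** For each task, put $W=W_1$ if $\alpha_1\ge0$, and $W=W_0$ otherwise. The *recovery bound* $\bar W$ is the maximum of $1$ and the values $W(z),W(e)$ over tasks with $q^0>0$.

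## III. Overview of Shadow Policies

### A. The relaxed problem

Fix a horizon $L$. Minimize the expected discounted cost of the first $L$ steps, requiring only that the *expected* number of teleoperated robots be at most $M$ in every step. This is the standard linear program in the state-action probabilities of each robot at each time [10], [11].

Its solution gives every robot a randomized time-dependent policy, which we call its *plan*. A *shadow* is a trajectory of states and modes $(Y_\ell,B_\ell)$ drawn from the plan. It ends at time $T$, the smaller of $L$ and its arrival time at the goal. Set $B_\ell=0$ for $\ell\ge T$, and call step $\ell$ *active* if $B_\ell=1$. Every policy yields a feasible solution of the program, so
$$\sum_k\mathbb P(B^k_\ell=1)\le M\ \text{ for all }\ell,\qquad \sum_k\mathbb E\sum_{\ell<T^k}\gamma^\ell C^k(Y^k_\ell,B^k_\ell)\le J^*.\tag{2}$$

### B. Following a shadow

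Each robot reveals its shadow gradually and carries a *label*, its position along the shadow. It is in one of three conditions.

- *Synchronized* with label $\ell$: its state is $Y_\ell$, the mode $B_\ell$ has been drawn, and it requests an operator exactly when $B_\ell=1$.
- *Recovering* with label $m$: it requests an operator in every step until it completes its task. It then becomes synchronized with label $m+1$.
- *Released*: it makes no further requests.

Robots start synchronized with label 0. An *arbiter* grants at most $M$ requests per step and refuses the others. For each task, define
$$s^a=p^a+q^a,\qquad \theta^a=q^a/s^a,\qquad d=\frac{\gamma s^0}{1-\gamma r^0},$$
with $\theta^a=0$ if $s^a=0$.

> **Algorithm 1: One step of a robot synchronized with label $\ell$**
>
> 1. If the robot is not refused, it moves in mode $B_\ell$. The shadow copies the move, and the label becomes $\ell+1$.
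> 2. If it is refused, it moves in mode 0. If its state does not change, neither does its label.
> 3. If it is refused and leaves $z$, it has *slipped*. Draw $U$ uniformly from $[0,\theta^0)$ if it went to $e$, and from $[\theta^0,1)$ if it went to $z'$. Simulate the shadow up to the first step $m\ge\ell$ in which it leaves $z$. Set $Y_{m+1}=e$ if $U<\theta^{B_m}$, and $Y_{m+1}=z'$ otherwise.
>    - (a) Suppose the robot is at $e$ and the shadow is at $z'$, so that $B_m=1$ and $\theta^1\le U<\theta^0$. If $U<\theta^1/d$, release the robot. Otherwise it starts recovering with label $m$.
>    - (b) In all other cases, continue the simulation, if necessary, until the shadow reaches the robot's state. The robot becomes synchronized there.

A robot is also released if its label reaches $T$, or if the horizon $L$ cuts a simulation short.

Conditional on a slip, $U$ is uniform on $[0,1)$. The shadow is therefore always extended according to its plan, whatever the arbiter does. Any part that is never revealed may be regarded as drawn from the plan afterwards.

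## IV. Approximability of the Assistance Problem

The first arbiter grants the $M$ requests with the smallest labels, or all requests if there are fewer. Let $\pi^S$ be the resulting efficient policy, with $L=\lceil H\ln(2H)\rceil$.

**Theorem 1.** For every instance with finite cost spread,
$$J(\pi^S)\le\kappa(1+3\nu)J^*.$$
If teleoperation is safe, then $J(\pi^S)\le\kappa(1+2\nu)J^*$.

*Proof.* See Appendix B. ∎

A second arbiter, which serves requests in randomly staggered batches, is nearly optimal for large fleets when $\nu=1$.

**Theorem 2.** Suppose that teleoperation is safe and all costs lie in $[0,1]$. If $0<\varepsilon\le1/10$ and $K\ge M^2\bar W\varepsilon^{-13}$, then an efficient policy $\pi$ satisfies
$$\frac{J(\pi)-J^*}{KH}\le1-\frac1\nu+30\varepsilon.$$

*Proof.* See Appendix C. ∎

The next theorem limits both results. A *Type-2* task is one with $q^1=\hat p=0$.

**Theorem 3.** There are absolute constants $c,\nu_0>0$ with the following property. Fix rational $\nu>1$ and $\kappa\ge1$. Consider instances with one operator, $H=O(K)$, neglect factor at most $\nu$, and indexable robots whose tasks are all of Type 2.

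(a) If $\nu\ge\nu_0$, it is NP-hard to approximate $J^*$ within a factor $c\kappa\nu$ on instances of cost spread at most $\kappa$.

(b) There is $\delta(\nu)>0$ such that it is NP-hard to approximate $J^*/(KH)$ within an additive error $\delta(\nu)$. This holds with costs in $[0,1]$, cost spread 1, and $\bar W$ bounded in terms of $\nu$.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy achieves either guarantee.

*Proof.* See Appendix D. ∎

An *additive approximation scheme* provides, for each fixed $\varepsilon>0$, an efficient policy with normalized gap at most $\varepsilon$.

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\beta\ge0$. Consider instances with safe teleoperation, costs in $[0,1]$, and $\alpha_1\ge-\beta$ for every task. An additive approximation scheme exists for all fixed bounds on $M$ and $\bar W$ if and only if $\beta=0$.

*Proof.* If $\beta=0$, Theorem 2 applies once $K$ exceeds a constant. For smaller $K$, the joint decision process has polynomial size and can be solved exactly by linear programming. If $\beta>0$, apply Theorem 3(b) with a rational $\nu\in(1,1+\beta]$. ∎

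## V. Special Cases: Two Types of Faults

### A. Type 1: Faults with continuation

Here $q^1=\hat q=0$ and $\hat p=p^1$. By (1),
$$1-\alpha_1=\frac{\gamma q^0}{1-\gamma r^0}\le1.$$
Hence $\nu=1$, and $W\le1/p^1$ for each task. Theorem 1 gives ratio $3\kappa$. In particular, weighted discounted time to the goal can be approximated within a factor 3.

### B. Type 2: Faults with reset

Here $q^1=\hat p=0$. The parameter range identified in [1] is the range where $\alpha_1\ge0$. In that range the ratio is again $3\kappa$, and Corollary 1 provides an approximation scheme. Both conclusions also hold for routes that mix the two types.

If $p^0>0$, then
$$1-\alpha_1\longrightarrow\frac{q^0p^1}{p^0\hat q}\qquad\text{as }\gamma\to1.$$
For long horizons, the threshold therefore lies at $p^0\hat q=q^0p^1$.

## VI. Comparison with the Whittle Index Policy

Let $V_\lambda$ be the optimal value of a single robot that pays an extra $\lambda\in\mathbb R$ for every teleoperated step. A state is *passive* if mode 0 is optimal there. The robot is *indexable* if its set of passive states grows with $\lambda$. The *index* of a state is the least $\lambda$ at which it is passive. The index policy $\pi^I$ serves the robots with the $M$ largest positive indices.

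**Proposition 1.** For all integers $m\ge7$ and $n\ge1$, there is a Type-1 instance with unit costs, $K=(m+1)n$ and $M=\nu=\kappa=\bar W=1$, such that
$$\frac{J(\pi^I)}{J^*}\ge\frac m6,\qquad \frac{J(\pi^I)-J^*}{KH}\ge\frac{m-6}{10m^2(m+1)}.$$

*Proof.* Put $w=m^2$ and $H=5w^2n$. Take $n$ heavy robots, each with $w$ tasks having $q^0=p^1=1$. Take $mn$ light robots, each with one task having $p^0=1/(4wn)$, $q^0=0$ and $p^1=1$. Type-1 robots are indexable [1].

For a heavy robot, $z$ and $e$ have the same transitions, so either state can be passive only if its value is $H$. For $0\le\lambda<5wn-1$, that value is at most $(1+\lambda)w<H$. Its indices before the goal are thus at least $5wn-1$.

A light robot can finish alone at expected cost at most $4wn$, so its normal state has index at most $4wn$. Hence $\pi^I$ spends the first $wn$ steps on heavy robots. During these steps $\gamma^t\ge4/5$, and each light robot is unfinished with probability at least $3/4$. Therefore $J(\pi^I)\ge mwn^2/2$.

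Serving the light robots first costs at most $(mn)^2+n(mn+wn)\le3wn^2$. Both bounds follow. ∎

Taking $n=1$ gives ratio at least $(K-1)/6$. Fixing $m$ and letting $n$ grow gives a gap that does not vanish.

## VII. Conclusions and Discussion

The work saved by one preventive intervention determines how well operators can be allocated efficiently. If it never exceeds one step, and teleoperation is safe, large fleets can be controlled almost optimally. Any fixed excess rules this out, and for large values the best efficient ratio grows linearly with it. The hard instances are indexable, so the guarantees come from the inequality $\alpha_1\ge0$ and cannot be obtained from indexability alone.

The results have some limitations. The exponent in Theorem 2 is not optimized, and the bound is informative only for very large fleets. We do not know whether its dependence on $M$ and $\bar W$ can be removed, or whether the factor $\kappa$ in Theorem 1 is necessary when $\nu$ is small. Finally, these are worst-case statements, and they are consistent with the good performance of the index policy on the random instances of [1].

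## Appendix

### A. Preliminary Results

For each task, put $\Delta=(1-\gamma r^1)d\theta^0-\gamma q^1$. Since $W_0(z)=d\theta^0W_0(e)$, equation (1) gives $1-\alpha_1=\Delta W_0(e)$.

**Lemma 1.** For $x\in\{z,e\}$ and $a\in\{0,1\}$,
$$W(x)\ge a+\gamma\,\mathbb E[W(X_{t+1})\mid X_t=x,A_t=a].\tag{3}$$
Moreover, $s^1(d\theta^0-\theta^1)W(e)\le\nu$ and $\nu\le\bar W$.

*Proof.* At $e$, (3) is an equality for $a=1$ and reads $W(e)\ge\gamma W(e)$ for $a=0$.

If $\alpha_1<0$, then (3) at $z$ is an equality for $a=0$ and has slack $-\alpha_1$ for $a=1$. In this case $\Delta W(e)=1-\alpha_1\le\nu$.

If $\alpha_1\ge0$, then (3) at $z$ is an equality for $a=1$. For $a=0$ it is equivalent to $\Delta W_1(e)\le1$, which is clear when $\Delta\le0$. When $\Delta>0$, we have $0<1-\alpha_1\le1$, and $W_0/(1-\alpha_1)$ satisfies (3) with $a=1$ at both states. It therefore dominates $W_1$, which gives $\Delta W_1(e)\le1$.

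Thus $\Delta W(e)\le\nu$ in all cases. Also $s^1(d\theta^0-\theta^1)\le\Delta$, because $s^1\le1-\gamma r^1$ and $s^1\theta^1=q^1$. Finally, a task attaining $\nu>1$ has $q^0>0$ and $\nu=\Delta W(e)\le W(e)$. ∎

Let $\mathcal F_t$ contain everything known after the arbiter's decision in step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the updates of different robots are independent.

The *age* $u_t$ of a robot starts at 0 and increases by one after each request, whether granted or refused. It is reset to 0 when the robot becomes synchronized after a slip. In particular, $u_t\le t$.

Suppose that some labels $\ell<T$ of a robot are *marked*. Whether $\ell$ is marked may depend on the shadow up to $(Y_\ell,B_\ell)$, and on independent variables drawn for this robot at time 0. Let $Z_t$ be the sum of $\gamma^{u_i}$ over the steps $i<t$ in which the robot carries a marked label and is not refused.

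**Lemma 2.** There is a process $\Phi_t\ge0$, determined by the robot's own history and zero after its release, such that $Z_t+\Phi_t$ is a supermartingale under every arbiter and
$$\mathbb E\Phi_0\le\nu\,\mathbb E[\text{number of marked labels}].$$
If at most one label is marked, then $\Phi_t\le2\bar W$. These statements remain true if the robot may be released early on the basis of its own history.

*Proof.* For a synchronized robot of age $u$, let $\xi$ be the conditional expected number of marked labels from the current one through the step in which the shadow leaves its current state. Let $\xi'$ be the conditional expected number of later marked labels. Put
$$\Phi=\nu(\gamma^u\xi+\xi').$$
For a robot in state $x$ that is recovering with label $m$, let $\xi'$ refer to the labels after $m$, and put
$$\Phi=\gamma^uW(x)\mathbf 1\{m\text{ is marked}\}+\nu\xi'.$$
The stated bounds on $\Phi$ follow, using $\nu\le\bar W$. A release only lowers $\Phi$. It remains to check the drift in three cases.

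*Case I: The robot is recovering.* Inequality (3) handles the first term, whether or not the request is granted. When recovery ends, the new potential has expectation at most $\nu\xi'$.

*Case II: The robot is synchronized and is not refused.* If its label is marked, $Z$ gains $\gamma^u$ and $\Phi$ loses $\nu\gamma^u$. The weight of each later label does not increase, and the shadow follows its plan.

*Case III: The robot is synchronized and is refused.* If a slip is impossible, only the age changes and $\Phi$ cannot increase. Otherwise the robot is at $z$ and $d>0$.

Given a slip, each active step that the shadow takes during its present stay at $z$ starts a recovery with conditional probability $s^1(\theta^0-\theta^1/d)^+$. A recovery with a marked label thus starts with probability at most $\xi s^1(\theta^0-\theta^1/d)^+$. All labels that remain after a slip were counted in $\xi'$. Hence
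$$\mathbb E_t\Phi_{t+1}\le\nu\xi'+\gamma^{u+1}\xi\Big[r^0\nu+s^0s^1(\theta^0-\theta^1/d)^+W(e)\Big].$$
By Lemma 1 and the identity $\gamma s^0=d(1-\gamma r^0)$, the right side is at most
$$\nu\xi'+\gamma^u\xi\big[\gamma r^0\nu+(1-\gamma r^0)\nu\big]=\Phi_t.\qquad∎$$

### B. Proof of Theorem 1

Let $\bar\theta\le1$ be the largest value of $\theta^1$, so that $\bar\theta=0$ under safe teleoperation. Fix a robot $k$, write $T=T^k$, and let $F_k$ be the expected discounted number of steps before this robot reaches its goal.

Fix an integer $0\le h<L$. We divide these steps into four kinds.

*1) The label is below $h$ and the robot is not refused.* Mark all labels below $\min(T,h)$. Since $\gamma^t\le\gamma^{u_t}$, Lemma 2 bounds the contribution by $\nu\,\mathbb E\min(T,h)$.

*2) The label is below $h$ and the robot is refused.* In such a step, $M$ other robots with no larger labels are served. Let $Z^{j,\ell}$ and $\Phi^{j,\ell}$ be the processes of Lemma 2 for robot $j$, when only label $\ell$ is marked, and only if it is active. The discounted number of these steps is at most
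$$\frac1M\sum_{\ell<h}\mathbf 1\{T>\ell\}\sum_{j\ne k}Z^{j,\ell}_\infty.$$
The martingale $g_t=\mathbb P(T>\ell\mid\mathcal F_t)$ depends only on the history of robot $k$. Updates of different robots are conditionally independent, so $g_t(Z_t^{j,\ell}+\Phi_t^{j,\ell})$ is a supermartingale. Its two factors are independent at time 0. By monotone convergence,
$$\mathbb E\big[\mathbf 1\{T>\ell\}Z^{j,\ell}_\infty\big]\le\nu\,\mathbb P(T>\ell)\,\mathbb P(B^j_\ell=1).$$
By (2), the contribution is at most $\nu\,\mathbb E\min(T,h)$.

*3) The robot was released in line 3(a), after slipping with a label below $h$.* A refusal at time $t$ causes such a release with probability at most
$$s^0\theta^1(1/d-1)=\theta^1(1-\gamma)/\gamma.$$
The release contributes $\gamma^{t+1}H$, so its expected contribution is at most $\bar\theta\gamma^t$. The total is at most $\bar\theta$ times that of kind 2.

*4) All other steps.* These occur only if $T>h$, and contribute at most $H\,\mathbb P(T>h)$.

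We conclude that
$$F_k\le(2+\bar\theta)\nu\,\mathbb E\min(T,h)+H\,\mathbb P(T>h).\tag{4}$$

Put $f(T)=\sum_{\ell<T}\gamma^\ell$. Average (4) over $h$ with weights $(1-\gamma)\gamma^h/(1-\gamma^L)$. For fixed $T\le L$, the average of $\min(T,h)$ is at most $\gamma f(T)$. The average of $H\mathbf 1\{T>h\}$ is $f(T)/(1-\gamma^L)$, which is at most $(2-\gamma)f(T)$ because $\gamma^L\le1/(2H)$. Therefore
$$F_k\le\big[(2+\bar\theta)\nu\gamma+2-\gamma\big]\mathbb Ef(T)\le\big[1+(2+\bar\theta)\nu\big]\mathbb Ef(T).$$
Finally, $J(\pi^S)\le\kappa\sum_kc^kF_k$, while $\sum_kc^k\,\mathbb Ef(T^k)\le J^*$ by (2). ∎

### C. Proof of Theorem 2

Set
$$L=\lceil H/\varepsilon\rceil,\quad R=\lceil M\bar W\varepsilon^{-8}\rceil,\quad A=\varepsilon^3H/R,\quad S=\lceil A/\varepsilon\rceil,\quad G=3\varepsilon^2H.$$
The hypothesis on $K$ gives
$$\frac{ML}{KA}\le4\varepsilon.\tag{5}$$

If $A<1$, serve nobody. An optimal policy touches at most $ML\le4\varepsilon K$ robots in its first $L$ steps. Coupling the untouched robots bounds the normalized gap by $4\varepsilon+\gamma^L\le5\varepsilon$.

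From now on $A\ge1$. Then $1\le R\le\varepsilon^3H$ and $G+1\le4\varepsilon^2H$.

**1) The policy.** For each robot, let $I_t$ count the mode-0 steps of its shadow that have been completed by time $t$, whether copied or simulated. Its *lag* is $\Lambda_t=t-I_t$. We release a robot early, and call it *dropped*, in the following cases:

- at time 0, independently with probability $1-\rho$, where $\rho=\dfrac{1-3\varepsilon}{\nu(1+2\varepsilon)}$;
- as soon as its revealed shadow has more than $A$ active steps;
- as soon as $\Lambda_t\notin[-\varepsilon H,G]$.

Let $\sigma$ be the time at which the robot is released for any reason. Since $I_t\le L$, we have $\sigma\le L+G+1$.

Each robot draws an independent offset $o$ uniformly from $\{0,\dots,S-1\}$. Put $w(\ell)=B_0+\dots+B_\ell$. An active label $\ell$ with $w(\ell)\le A$ receives the *number*
$$\phi(\ell)=o+\lfloor\ell/R\rfloor+2w(\ell).$$

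The arbiter runs consecutive *frames* $F=0,1,\dots$. In each step of frame $F$, it grants as many requests with number $F$ as it can, and no others. The frame ends once it has lasted at least $R$ steps and no such request is pending. Its length minus $R$ is its *overtime*. Let $\Gamma$ be the total overtime.

**2) Requests arrive in time.** We claim that no request with number $F$ first appears after frame $F$ has begun. A robot's first active label $\ell$ is reached at time $\ell\le R\phi(\ell)$. Now let $\ell<\ell'$ be successive active labels that it carries. By induction, it stops carrying $\ell$ by the end of frame $\phi(\ell)$. It then reaches $\ell'$ within $\ell'-\ell$ steps. The frames strictly between $\phi(\ell)$ and $\phi(\ell')$ last at least
$$R\big(\lfloor\ell'/R\rfloor-\lfloor\ell/R\rfloor+1\big)\ge\ell'-\ell$$
steps, which proves the claim.

Frame $\phi(\ell)$ ends by time $\ell+R(S+2A)+\Gamma$, and each mode-0 label takes one step. So whenever a robot carries label $\ell$ at a time $t<\sigma$, we have $t\le\ell+R(S+2A)+\Gamma$. Since $I_t\ge\ell-A$,
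$$\Lambda_{t+1}\le1+A+R(S+2A)+\Gamma\le2\varepsilon^2H+\Gamma.\tag{6}$$

**3) The lag is a submartingale.** A step without a request leaves the lag unchanged. A request without a slip increases it by one.

Under safe teleoperation, all steps simulated after a slip take place at $z$. Each such step in mode 0 leaves $z$ with probability $s^0$, so their expected number is at most $1/s^0$. A refusal at $z$ causes a slip with probability $s^0$. Hence $\mathbb E_t[\Lambda_{t+1}-\Lambda_t]\ge0$ for $t<\sigma$.

It follows that $G+1-\Lambda_{t\wedge\sigma}$ is a nonnegative supermartingale. The maximal inequality and optional stopping give
$$\mathbb P(\Lambda_\sigma<-\varepsilon H)\le4\varepsilon,\qquad \mathbb E\Lambda_\sigma^-\le\mathbb E\Lambda_\sigma^+\le G+1.\tag{7}$$

Between two resets of the age there is at most one slip. Both before and after that slip, the lag increases with every request and never decreases. Thus, for $t<\sigma$,
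$$u_t\le2(G+\varepsilon H)+1\le3\varepsilon H,\qquad\text{so}\qquad\gamma^{u_t}\ge1-3\varepsilon.\tag{8}$$

**4) The overtime is small.** Fix a frame $F$. For each robot that is not dropped at time 0, mark the label with number $F$, if there is one. There is at most one, since $\phi$ is strictly increasing on active labels. Apply Lemma 2 and write $\mu_k=\mathbb E\Phi^k_0$.

At most $R(S+2A)$ values of $\ell$ can receive number $F$. Given the shadow, each does so with probability at most $1/S$. By (2),
$$\sum_k\mu_k\le\nu\rho MR(1+2A/S)\le(1-3\varepsilon)MR.\tag{9}$$

Put $b^k_t=\Phi^k_t-\mathbb E_t\Phi^k_{t+1}$ and $\tilde Z^k=\sum_tb^k_t$. Lemma 2 gives $b^k_t\ge Z^k_{t+1}-Z^k_t\ge0$. By (8), the number $N_k$ of requests granted to robot $k$ in this frame is at most $\tilde Z^k/(1-3\varepsilon)$.

Since $\Phi^k$ vanishes after a bounded time,
$$\tilde Z^k-\mu_k=(\Phi^k_0-\mu_k)+\sum_t\big(\Phi^k_{t+1}-\mathbb E_t\Phi^k_{t+1}\big).$$
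Conditional independence shows that the variables $\tilde Z^k$ are uncorrelated, with means $\mu_k$. Also $\mathbb E_t\sum_{i\ge t}b^k_i=\Phi^k_t\le2\bar W$, so
$$\mathbb E(\tilde Z^k)^2\le2\,\mathbb E\sum_tb^k_t\Phi^k_t\le4\bar W\mu_k.$$
Therefore both $\mathbb E\big|\sum_k(\tilde Z^k-\mu_k)\big|$ and $\mathbb E\max_k\tilde Z^k$ are at most $2\sqrt{\bar WMR}\le2\varepsilon^4R$.

Consider the last robot with a pending request numbered $F$. By part 2, in every step of the frame until that request ends, either this robot or $M$ others are served. This takes at most $\sum_kN_k/M+\max_kN_k$ steps. By (9), the expected overtime is at most
$$\frac{4\varepsilon^4R}{1-3\varepsilon}\le6\varepsilon^4R.$$
At most $L/R+S+2A\le2H/(\varepsilon R)$ frames can contain requests. Hence $\mathbb E\Gamma\le12\varepsilon^3H$. By (6) and Markov's inequality,
$$\mathbb P(\Lambda_\sigma>G)\le\mathbb P(\Gamma>\varepsilon^2H)\le12\varepsilon.\tag{10}$$

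**5) Cost before release.** Let $C_t\in[0,1]$ be a robot's cost in step $t$. Its cost before release equals
$$\sum_{t<\sigma}\gamma^tC_t(\Lambda_{t+1}-\Lambda_t)+\sum_{t<\sigma}\gamma^tC_t(I_{t+1}-I_t).$$
The multipliers $\gamma^tC_t$ are $\mathcal F_t$-measurable and lie in $[0,1]$. By part 3, the first sum has expectation at most $\mathbb E\Lambda_\sigma\le G+1$.

The last term of the second sum is at most $G+1+\Lambda_\sigma^-$. By (7), its expectation is at most $2(G+1)$.

Every other term counts mode-0 shadow steps $\ell$ completed in step $t$. Each has the same state and mode as the robot, and hence the same cost. Each also satisfies $\ell\le t+A-\Lambda_{t+1}$, so $t\ge\ell-j$ with $j=\lfloor2\varepsilon H\rfloor$. Since
$$\sum_{\ell\ge0}\big(\gamma^{(\ell-j)^+}-\gamma^\ell\big)=j,$$
these terms total at most the shadow's discounted cost plus $2\varepsilon H$.

The expected cost before release thus exceeds that of the shadow by at most $3(G+1)+2\varepsilon H\le4\varepsilon H$.

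**6) Cost after release.** A robot that is released without meeting a dropping condition is either at its goal or has completed $L$ shadow steps. In the second case $\sigma\ge L-A-\varepsilon H$, so its remaining cost is at most $\gamma^\sigma H\le\varepsilon H$.

A dropped robot has remaining cost at most $H$. By (2), (5), (7) and (10), the expected fraction of robots dropped is at most
$$(1-\rho)+\frac{ML}{KA}+4\varepsilon+12\varepsilon\le1-\frac1\nu+25\varepsilon.$$
Adding these contributions and using (2) proves the theorem. ∎

### D. Proof of Theorem 3

We use the following result of Feige, Halldórsson, Kortsarz and Srinivasan [15], which builds on Petrank [14].

*There is $\eta\in(0,1)$ such that it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least an $\eta$ fraction of the edges monochromatic.*

We call these yes-graphs and no-graphs. Let the vertices be $0,\dots,n-1$. We may assume that $n$ exceeds any given constant.

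**1) Construction.** Fix an integer $D$ with $(\nu-1)D>1$. We use three Type-2 tasks, in which unlisted transition probabilities out of $z$ are zero.

| Task | Mode 0 at $z$ | Mode 1 at $z$ | $\hat q$ |
|---|---|---|---|
| Free | $p^0=1$ | $p^1=1$ | $1$ |
| Hold | $p^0=1$ | $r^1=1$ | $1$ |
| Hazard | $p^0=\frac D{D+1},\ q^0=\frac1{D+1}$ | $p^1=1$ | $\frac1{\nu D}$ |

Free and hold tasks have $\alpha_1=1$. For a hazard,
$$W_0(e)=\frac1{1-\gamma+\gamma\hat q(1-\gamma q^0)}\le\nu(D+1),\qquad 1-\alpha_1=\gamma q^0W_0(e)\le\nu.$$
The neglect factor is thus at most $\nu$. In both parts below, $\gamma\to1$ as $n\to\infty$. For large $n$, hazards then have $\alpha_1<0$, and $\bar W\le\nu(D+1)$.

For each vertex $v$, create a vertex robot, a *guard* and a *partner*. There are $7n/2$ *pairs*: the two vertex robots of each edge, and each guard with its partner. Every route has $N=3n+21nD/2$ tasks, numbered from 0.

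- Task $3v$ of vertex robot $v$ is a hold.
- Task $3v+2$ of its guard is a hold.
- The positions $3n+3i$, for $0\le i<7nD/2$, are divided among the pairs, $D$ to each. Both robots of a pair have hazards at its positions.
- All other tasks are free.

These $3n$ robots pay 1 per step in normal states and $\kappa$ in fault states. In part (b) we also add *fillers*. A filler has a single task with $r^0=p^1=\hat q=1$, so $\alpha_1=1$, and it pays a constant $\mu$ per step until it finishes.

**2) Yes-graphs.** Take a proper colouring with colours $o_v\in\{0,1,2\}$. Teleoperate vertex robot $v$ for $o_v$ steps starting at time $3v$, and its guard for one step at time $3v+2$. The two robots of each pair then reach their common hazards at different times, within a block of three steps reserved for that position.

The operator can therefore serve every hazard. No fault occurs, at most $3n$ steps are spent on holds, and all $3n$ robots finish by time $N+2$.

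**3) No-graphs.** Fix any policy. A robot's *delay* is the number of steps for which it is teleoperated at its hold, and partners have delay 0. A pair is *tied* if both of its robots have the same delay and this delay is at most 2.

If vertex robot $v$ has delay $o_v\ge3$, it occupies the operator at time $3v+2$. Its guard is then tied with its partner. Colour $v$ by $\min(o_v,2)$. At least $5\eta n/2$ edges are monochromatic, and each is tied or meets a vertex whose guard is tied. Thus at least $\eta n/2$ pairs are tied on every sample path.

A *miss* is a step in which a robot at the normal state of a hazard is not served. Let $X$ count the misses before time $N$, and let $X'$ count those that cause a fault. Then $\mathbb EX'=\mathbb EX/(D+1)$.

In a tied pair, either one robot faults by time $N$, or both reach each of their $D$ hazards together and at least $D$ misses occur there. Each robot belongs to at most five pairs. Hence $X/D+5X'\ge\eta n/2$, which gives
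$$\mathbb EX\ge\eta nD/12.$$

Define the *workload*
$$\Pi_t=\#\{\text{uncompleted hazards}\}+\#\{\text{unfinished fillers}\}+\nu D\cdot\#\{\text{robots in fault states}\}.$$
One operator step lowers it by at most 1 in expectation. One miss raises it in expectation by $(\nu-1)D/(D+1)\ge(\nu-1)/2$. Nothing else changes it. With $b=\eta(\nu-1)D/24$, we obtain
$$\mathbb E\Pi_t\ge\Pi_0-t+bn\,\mathbf 1\{t\ge N\}.\tag{11}$$

**4) Part (a).** Take $D=1$, $H=\nu n$ and no fillers. Choose $\nu_0$ so that $b\ge54$, which gives $N\le bn/4$. For a yes-graph,
$$J^*\le3n(N+2)\le42n^2.$$

For a no-graph, the number of robots in fault states is at least $(\Pi_t-\Pi_0)/\nu$. By (11), its expectation is at least $bn/(2\nu)$ whenever $N\le t\le bn/2$. There are at least $bn/4$ such times, and $\gamma^t\ge1/2$ at each. Therefore
$$J^*\ge\frac{\kappa b^2n^2}{16\nu}\ge\frac{\eta^2}{16\cdot48^2}\,\kappa\nu n^2.$$
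The two cases differ by a factor of order $\kappa\nu$.

**5) Part (b).** Take $\kappa=1$ and choose $D$ so that $b\ge24$. Put $\mu=1/((5+\nu)D)$. Let $H=Cn$, where the integer $C=C(\nu)$ is large enough that $\mu H\ge3(N+2)$. In particular, $H\ge4N$.

Add $H-7nD\ge N$ fillers, so that $\Pi_0=H$ and $K\le H$. Put
$$J_0=\mu\sum_{t<H}\gamma^t(H-t).$$

A robot other than a filler contributes at most $1/\mu$ to the workload, so the total cost in step $t$ is at least $\mu\Pi_t$. For a no-graph, (11) gives
$$J^*\ge J_0+\mu bnH(\gamma^N-\gamma^H)\ge J_0+6\mu nH,$$
because $\gamma^N-\gamma^H\ge3/4-1/e>1/4$.

For a yes-graph, use the schedule of part 2 and serve a filler whenever the operator is otherwise free. Then $\Pi_t\le(H-t)^++3n$, and
$$J^*\le J_0+3\mu nH+3n(N+2)\le J_0+4\mu nH.$$
The two cases differ by at least $2\mu nH\ge(2\mu/C)KH$.

In both parts, the cost of an efficient policy can be estimated to within a small fraction of the gap by polynomially many simulations of polynomial length. For sufficiently small $c$ and $\delta(\nu)$, a policy with either guarantee would therefore place NP in BPP.

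**6) Indexability.** The value $V_\lambda(x)$ is a minimum of affine functions of $\lambda$ with slopes in $[0,H]$. We check that a state which is passive at $\lambda$ remains passive at larger values.

- The goal and the normal state of a free task are passive exactly when $\lambda\ge0$.
- A fault state, or a filler's normal state, is passive exactly when its value equals the cost of staying there forever. That cost bounds $V_\lambda$ from above, so equality persists as $\lambda$ grows.
- The normal state of a hold is passive exactly when $1+\gamma V_\lambda(z')\le(1+\lambda)H$. The right side grows faster than the left.

It remains to treat the normal state $z$ of a hazard. It is passive exactly when
$$B_\lambda:=\lambda+\gamma q^0\big(V_\lambda(z')-V_\lambda(e)\big)\ge0.$$
We first show that if $z$ is passive, then so is $e$. Suppose otherwise, and put
$$y=(1-\gamma)V_\lambda(z),\qquad \psi=\frac{\gamma}{1-\gamma+\gamma\hat q}.$$
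The Bellman equations at $e$ and $z$ give
$$\gamma\big(V_\lambda(e)-V_\lambda(z)\big)=\psi(\kappa+\lambda-y),$$
$$\gamma p^0\big(V_\lambda(e)-V_\lambda(z')\big)=1-y+\gamma\big(V_\lambda(e)-V_\lambda(z)\big).$$
Since $p^0=Dq^0$, it follows that
$$DB_\lambda=D\lambda-(1-y)-\psi(\kappa+\lambda-y).$$

Comparison with never serving and with always serving gives $y\le\min(\kappa,1+\lambda)$. Hence
$$DB_\lambda\le(D+1)\lambda-\psi\lambda^+.$$
As $n\to\infty$, we have $\psi\to\nu D>D+1$. For large $n$, therefore, $B_\lambda<0$ whenever $\lambda\ne0$. At $\lambda=0$ we have $y<1$, because the robot can reach its goal without faults, and again $B_\lambda<0$. This contradicts the assumption that $z$ is passive.

Now let $z$ be passive at $\lambda_1$. Then $V_\lambda(e)=\kappa H$ for all $\lambda\ge\lambda_1$, so $B_\lambda$ is increasing on that range and $z$ remains passive. All robots in the construction are thus indexable. ∎
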